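# The Limits of Testing Instrument Validity with Continuous Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which violations of instrument validity can be detected when the instrument is continuous and the direction of monotonicity is not specified. The treatment may be binary, ordered, or unordered. A violation is detectable if and only if the instrument cannot be represented as a noisy proxy for a valid one. A single test with finite sample size control is consistent against every detectable violation, and against any other violation no test has power above its size. The undetectable violations include all small perturbations of bounded variation of a valid model with overlap. A nonlinear inequality that strengthens Pearl's instrumental inequality remains testable. We also show how smoothness restores power for binary and ordered treatments. With $k\ge2$ instruments and a first stage of Hölder order $s\le 2$, the detection boundary for a smooth violation of index sufficiency is $n^{-r}$, where $r=\min\{1/2,\;2s\max(s,1)/(4s+k)\}$. Root-$n$ local power is thus attainable exactly when $s\ge(1+\sqrt{k+1})/2$.

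## 1 Introduction

The local average treatment effect framework of Imbens and Angrist (1994) gives instrumental variable (IV) estimates a causal meaning under three conditions: exclusion, random assignment, and monotonicity. Angrist and Imbens (1995) extended it to ordered treatments, and Heckman and Pinto (2018) to unordered ones. The conditions restrict the distribution of the data (Balke and Pearl, 1997; Heckman and Vytlacil, 2005), so an invalid instrument can sometimes be exposed.

For instruments with finitely many values, the testing problem is well developed. Kitagawa (2015) and Mourifié and Wan (2017) test the sharp implications for a binary treatment. Sun (2023) gives a size controlled and consistent test of implications for ordered and unordered treatments. Kaido and Ponomarev (2025) obtain sharp implications for a large class of such models. Pearl (1995) and Kédagni and Mourifié (2020) derive inequalities that do not use monotonicity.

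Many instruments, such as distances and prices, are continuous, and it is often unknown which of their values encourage treatment. Sun (2023) considers unspecified directions for a finite instrument in Appendix D, and cautions in Section 3 that a test result for a coarsened instrument need not apply to the original one. Carr and Kitagawa (2023) describe the extension of Kitagawa's procedure to a continuous instrument as an open problem, and proceed under semiparametric restrictions. Coulibaly et al. (2024) test the sharp implications with a continuous instrument, using a parametric propensity score. The present paper asks what can be tested without such restrictions, and gives four results.

1. **The exact limit.** Call $Z$ *proxy valid* if the data could have been generated by an unobserved valid instrument of which $Z$ is a noisy measurement. For a continuous instrument, the maximal power of a level $\alpha$ test is $\alpha$ at every proxy valid distribution and every sample size. It tends to one at every other distribution (Theorem 3.1).
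2. **What remains testable.** Proxy validity implies a nonlinear inequality that is strictly stronger than Pearl's, and is sharp in a leading case (Theorem 2.1). Monotonicity therefore keeps some testable content.
3. **What is lost.** Near a valid distribution with overlap, every small violation of bounded variation in the outcome is undetectable (Theorem 3.2). No test with pointwise asymptotic size control is consistent against all refutable alternatives (Theorem 3.3).
4. **What first stage information restores.** If all nuisance functions are known up to a uniform error $\sigma$, violations of order $\sigma$ remain undetectable, so debiasing is impossible (Theorem 4.1). Under Hölder smoothness we obtain the exact detection boundary (Theorem 4.2). Its root-$n$ threshold differs from the value $k/4$ familiar from quadratic functionals and average effects (Robins et al., 2009).

The closest impossibility result is that of Shah and Peters (2020), who show that no valid test of conditional independence has power against any alternative. See also Canay et al. (2013), and Barber (2020), who uses a randomization argument of the same kind as ours. Here only some alternatives are undetectable, and the task is to identify them. Dembo and Peres (1994) and Boeken et al. (2026) relate testability to the weak topology. Our closure and Baire category arguments follow their approach. Gunsilius (2021) shows that validity has no population implications when the *treatment* is continuous, whereas the violations studied here are refutable in the population. Proxy instruments were discussed by Hernán and Robins (2006). A geometric lemma below is a four-variable form of the nontransitivity problem of Trybuła (1965); we prove the version we need.

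Two features of the null drive the analysis. First, it is not convex, so rapid variation in an unknown first stage can imitate distributions outside it. Second, monotonicity makes the conditional distribution of the data a Lipschitz function of the first stage, but no smoother. Oscillations of this function can match small oscillations of the first stage and produce a systematic signal. This is the source of the exponent $2s^2/(4s+k)$.

We use the following notation. For a distribution $P$ of $(Y,D,Z)$, $\lambda$ is the distribution of $Z$ and $P_z$ is that of $(Y,D)$ given $Z=z$. A test is a measurable $[0,1]$-valued function $\varphi$ of $n$ i.i.d. observations. Fix $\alpha\in(0,1)$. The power envelope for a null set $\mathcal N$ is
$$\beta_n(P;\mathcal N)=\sup\{E_P\varphi:\ E_{P'}\varphi\le\alpha\text{ for all }P'\in\mathcal N\}.$$
We write $\|\cdot\|_{C^s}$ for the Hölder norm, where $s=1$ and $s=2$ mean a Lipschitz function and a Lipschitz gradient. "Smooth" means infinitely differentiable, $s\vee1=\max(s,1)$, and $C$ is a constant that may change from line to line.

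## 2 Setup and Testable Implications

### 2.1 Binary and Multivalued Ordered Treatment

Let $Y\in\mathbb R$, $D\in\mathcal D=\{1,\dots,J\}$ with $J\ge2$, and $Z\in\mathbb R^k$. Let $Y_{dz}$ and $D_z$ be the potential outcomes and treatments, jointly measurable in $z$ and the sample point.

**Assumption 2.1.** IV validity for ordered $D$:

(i) *Instrument Exclusion:* $Y_{dz}=Y_d$ for all $d$ and $z$.

(ii) *Random Assignment:* $Z$ is independent of $(Y_1,\dots,Y_J,(D_z)_z)$.

(iii) *Instrument Monotonicity:* For all $z,z'$, either $D_z\le D_{z'}$ almost surely or $D_z\ge D_{z'}$ almost surely.

For $J=2$ this is the model of Imbens and Angrist (1994). Call $p(z)=E[D\mid Z=z]$ the first stage. Since $\mathbb P(D_z\ne D_{z'})\le E|D_z-D_{z'}|=|p(z)-p(z')|$, we have
$$|P_z(B)-P_{z'}(B)|\le|p(z)-p(z')|\quad\text{for all Borel }B\subset\mathbb R\times\mathcal D.\tag{1}$$
In particular, $P_z$ depends on $z$ only through $p(z)$. This property is called index sufficiency.

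### 2.2 Unordered Treatment

**Assumption 2.2.** IV validity for unordered $D$: Assumptions 2.1(i) and (ii) hold, and for all $d,z,z'$, one of the events $\{D_z=d\}$ and $\{D_{z'}=d\}$ almost surely contains the other.

The two assumptions coincide when $J=2$. The results of Sections 2 and 3 hold for either one, and we fix a choice.

### 2.3 Proxy Validity

A *selection model* consists of potential outcomes $Y_1,\dots,Y_J$ and jointly measurable potential treatments $(D_v)_{v\in\mathcal V}$ that satisfy the chosen monotonicity condition. Here $\mathcal V$ is any standard Borel space. Let $Q_v$ be the distribution of $(Y_{D_v},D_v)$.

A distribution $P$ is compatible with IV validity if $P_z=Q_{v(z)}$ for $\lambda$-almost all $z$, for some selection model and some measurable map $v(\cdot)$. We call such $P$ *valid* and write $P\in\mathcal P_0$. We call $P$ *proxy valid*, and write $P\in\mathcal P^*$, if
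$$P_z=\int Q_v\,\pi(\mathrm dv\mid z)\quad\text{for $\lambda$-almost all }z\tag{2}$$
for some selection model and some Markov kernel $\pi$. Equivalently, $D=D_V$ and $Y=Y_D$, where $(V,Z)$ is independent of the potential variables. Every valid instrument is proxy valid, and so is every coarsening of one.

**Theorem 2.1.** *Let $d\in\{1,J\}$ in the ordered case, and let $d$ be arbitrary in the unordered case. For Borel sets $A_0,A_1$ of positive $\lambda$-measure and disjoint Borel sets $B,B'\subset\mathbb R$, put*
$$a_i=P(Y\in B,D=d\mid Z\in A_i),\qquad b_i=P(Y\in B',D=d\mid Z\in A_i).$$

*(i) If $P\in\mathcal P^*$, then*
$$a_0(b_1-b_0)\le a_1(1-a_0-b_0)\quad\text{or}\quad b_1(a_0-a_1)\le b_0(1-a_1-b_1).\tag{3}$$

*(ii) Suppose $J=d=2$, the sets $A_0,A_1$ partition $\mathbb R^k$, and $P_z$ is constant on each. Suppose $Y$ takes two values when $D=2$ and is constant when $D=1$. Then $P\in\mathcal P^*$ if and only if (3) holds for both assignments of the two values to $B$ and $B'$.*

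Part (ii) covers a binary outcome that is observed only for the treated. Condition (3) has content only when $a_0>a_1$ and $b_1>b_0$. Pearl's inequality then reads $b_1-b_0\le1-a_0-b_0$, or equivalently $a_0-a_1\le1-a_1-b_1$. Condition (3) requires one of these to survive when its right side is multiplied by $a_1/a_0<1$ or $b_0/b_1<1$, respectively.

**Example 2.1.** Let $Z$ be uniform on $[0,1]$, and let $D$ be uniform on $\{1,2\}$ and independent of $(Y,Z)$. Let $Y=0$ when $Z\le1/2$, and let $Y$ be Bernoulli$(\theta)$ when $Z>1/2$. The instrument moves the outcome but not the treatment, so (1) fails for every $\theta>0$. Pearl's inequality holds for every $\theta$.

With $(a_0,a_1,b_0,b_1)=(1,1-\theta,0,\theta)/2$, condition (3) says $\theta\le1/2$. Conversely, suppose $\theta\le1/2$. For a uniform $U$, let
$$D_v=1+1\{U\le v\},\qquad Y_1=1\{U\le1/2\},\qquad Y_2=1\{U>1/2\}.$$
Let $V=1/2$ when $Z\le1/2$. Otherwise let $V$ equal $0$, $1/2$, $1$ with probabilities $\theta$, $1-2\theta$, $\theta$. This reproduces the data. Hence the distribution is proxy valid exactly when $\theta\le1/2$.

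## 3 Test Formulation

The null hypothesis is $H_0:P\in\mathcal P_0$. Fix continuous functions $f_1,f_2,\ldots:\mathbb R^{k+2}\to[0,1]$ that determine weak convergence of probability measures, and define
$$\mathrm d(P,P')^2=\sum_{j\ge1}2^{-j}(E_Pf_j-E_{P'}f_j)^2.$$

### 3.1 Test Procedure

1. Compute the empirical distribution $\hat P_n$.
2. Compute $TS_n=\sqrt n\,\inf_{P'\in\mathcal P^*}\mathrm d(\hat P_n,P')$.
3. Reject $H_0$ if $TS_n>c_\alpha=\big(1+\sqrt{2\log(1/\alpha)}\big)/2$.

**Theorem 3.1.** *(i) For every $n$, the test rejects with probability at most $\alpha$ under every $P\in\mathcal P^*$, and hence under $H_0$. If $P\notin\mathcal P^*$, then $\delta=\inf_{P'\in\mathcal P^*}\mathrm d(P,P')>0$, and the power is at least $1-e^{-n\delta^2/2}$ whenever $\sqrt n\,\delta\ge4c_\alpha$.*

*(ii) If $P\in\mathcal P^*$ and $\lambda$ has no atoms, then for every $n$ and every test $\varphi$,*
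$$E_P\varphi\le\sup\{E_{P'}\varphi:\ P'\in\mathcal P_0\text{ has instrument distribution }\lambda\}.$$

*Consequently, for an atomless instrument, $\beta_n(P;\mathcal P_0)=\alpha$ for all $n$ if $P\in\mathcal P^*$, and $\beta_n(P;\mathcal P_0)\to1$ otherwise.*

Part (ii) holds even if the researcher randomized $Z$ and knows $\lambda$. In Example 2.1, an instrument with no first stage can raise the mean outcome from $0$ to $1/2$ without being detectable at any sample size. Any larger increase is detected with probability tending to one.

### 3.2 Power against Small Violations

Let $F_1,\dots,F_J$ be distributions on $\mathbb R$, and let $R=J^{-1}\sum_dF_d\otimes\delta_d$, where $\delta_d$ is a point mass. The next assumption says that each treatment has some always-takers and that densities are bounded.

**Assumption 3.1.** For some $c\in(0,1)$, $P_z=(1-c)P'_z+cR$, where $P'$ is valid and $P'_z\le R/c$ for all $z$.

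Such a $P$ is valid. A *perturbation* is a measurable function $\Delta_z(y,d)$, right continuous in $y$, with $|\Delta_z|\le c$ and $\int\Delta_z\,\mathrm dR=0$. It defines a distribution $P^\Delta$ with the same $\lambda$ by $\mathrm dP^\Delta_z=\mathrm dP_z+\Delta_z\,\mathrm dR$. For a function on $\mathbb R$, let $\|\cdot\|_{BV}$ be the sum of its supremum norm and its total variation.

**Theorem 3.2.** *Suppose Assumption 3.1 holds.*

*(i) If $\|\Delta_z(\cdot,d)\|_{BV}\le c^3/(256J^3)$ for all $z$ and $d$, then $P^\Delta\in\mathcal P^*$.*

*(ii) Suppose $F_J$ is uniform on $[0,1]$ and $\lambda$ has no atoms. For every $s\in(0,1)$ there are perturbations with $\sup_{z,d}\|\Delta_z(\cdot,d)\|_{C^s}$ arbitrarily small and $P^\Delta\notin\mathcal P^*$.*

Part (i) does not restrict how the violation depends on $z$, and its radius does not shrink with $n$. For an outcome with finitely many values it covers every sufficiently small perturbation. Part (ii) shows that the regularity condition cannot be replaced by a Hölder condition of order below one.

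**Remark 3.1.** Consider a direct effect $Y=Y_D+\gamma h(Z)$, where $h(Z)$ is bounded and nondegenerate. Let $J=2$, with propensity score bounded away from $0$ and $1$.

Suppose first that each $Y_d$ is a bounded variable plus independent logistic noise. A shift by $a$ multiplies the logistic density by $e^a/(w+e^a(1-w))^2$, where $w\in[0,1]$ is the logistic distribution function. This factor is positive and smooth in $(a,w)$. Assumption 3.1 then holds with logistic $F_d$, and $\|\Delta_z(\cdot,d)\|_{BV}=O(|\gamma|)$. Small direct effects are undetectable.

Suppose instead that $Y_2$ has support $[0,1]$ among the treated at every $z$. For $\gamma\ne0$ the shifted supports are not nested, so one can arrange $a_1=b_0=0<\min(a_0,b_1)$ in (3). Every nonzero direct effect is then detectable.

The size control in Sun (2023, Theorem 3.2) is local rather than uniform. Even pointwise size control is incompatible with consistency in our setting.

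**Theorem 3.3.** *No sequence of tests satisfies both $\limsup_nE_P\varphi_n\le\alpha$ for all $P\in\mathcal P_0$ and $E_P\varphi_n\to1$ for all $P\notin\mathcal P_0$. This remains true if $Y$ is binary and $Z$ is uniform on $[0,1]$.*

## 4 Restrictions on the First Stage: Local Power

In this section the treatment is binary or ordered, and $Y$ takes values in a finite set $\mathcal Y$. Measures on $\mathcal Y\times\mathcal D$ are vectors with Euclidean norm $|\cdot|$. Let $T$ be the space of vectors with total mass zero, and let $T_0=\{x\in T:\sum_{y,d}d\,x(y,d)=0\}$. Let $K\subset T$ be the convex cone generated by the vectors $\delta_{(y',d')}-\delta_{(y,d)}$ with $d<d'$.

**Assumption 4.1.** $Z$ is uniform on $[0,1]^k$ with $k\ge2$, and
$$P_z^\varepsilon=Q_{p_0(z)}+\varepsilon\Delta_z$$
for small $\varepsilon\ge0$, where:

(i) The maps $p_0:[0,1]^k\to\mathbb R$ and $\Delta:[0,1]^k\to T_0$ are smooth.

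(ii) On an open interval containing the range of $p_0$, $t\mapsto Q_t$ is a smooth curve of strictly positive distributions. The mean of $D$ under $Q_t$ is $t$, and the derivative $\dot Q_t$ lies in the interior of $K$ relative to $T$.

(iii) For some $w_0\in\mathcal Y\times\mathcal D$, the gradients of $p_0(z)$ and $\Delta_z(w_0)$ are linearly independent at some interior point.

For $J=2$, the condition on $\dot Q_t$ says that each potential outcome has full support among marginal compliers. The distribution $P^0$ is valid, as shown in the proof of Lemma A.4. By (iii), $P^\varepsilon$ violates index sufficiency for every $\varepsilon>0$.

**Theorem 4.1.** *Under Assumption 4.1 there is a constant $C$ such that, for all small $\varepsilon>0$ and all $n$,*
$$\beta_n\Big(P^\varepsilon;\ \big\{P\in\mathcal P_0:\ Z\text{ is uniform},\ \sup_z|P_z-P_z^\varepsilon|\le C\varepsilon\big\}\Big)=\alpha.$$

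Suppose a researcher is given the propensity scores and all outcome regressions, with a guarantee only that their errors are uniformly at most $\sigma$. A violation of size $\sigma/C$ is then undetectable. For the smooth functionals studied by Balakrishnan et al. (2023), in contrast, debiasing reduces the effect of such errors to order $\sigma^2$.

Next let $\mathcal P_0(s,L)$ be the set of valid distributions with $Z$ uniform on $[0,1]^k$ and $\|p\|_{C^s}\le L$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $0<s\le2$, and $L>\|p_0\|_{C^s}$. Let*
$$\rho_n=n^{-2s/(4s+k)},\qquad\varepsilon_n^*=\max\{n^{-1/2},\ \rho_n^{\,s\vee1}\}.$$

*(i) If $\varepsilon_n/\varepsilon_n^*\to0$, then $\beta_n(P^{\varepsilon_n};\mathcal P_0(s,L))\to\alpha$.*

*(ii) If $\varepsilon_n/\varepsilon_n^*\to\infty$, then $\beta_n(P^{\varepsilon_n};\mathcal P_0(s,L))\to1$.*

The boundary holds separately for every base distribution and every direction $\Delta$ in Assumption 4.1. It is not a worst case over oscillating alternatives, and the lower bound applies to tests that know $P^0$ and $\Delta$. The test in the proof of (ii) is tailored to $P^0$ and $\Delta$ but has level $\alpha$ on the whole null.

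We have $\varepsilon_n^*=n^{-1/2}$ exactly when $s\ge(1+\sqrt{k+1})/2$. This threshold is about $1.37$ for two instruments and $3/2$ for three, and it exceeds $k/4$ for all $k<8$. With two instruments and a Lipschitz first stage, the boundary is $n^{-1/3}$.

## 5 Conclusion

With a continuous instrument and unspecified directions of monotonicity, the hypothesis that can be tested nonparametrically is that the instrument is a proxy for a valid one. This is strictly weaker than the sharp population implications, but it still strengthens Pearl's inequality. Power against the remaining violations must come from further restrictions, and Section 4 quantifies how much power restrictions on the first stage supply. We have not given a closed form for $\mathcal P^*$ in general or an efficient algorithm for $TS_n$, and we leave these for future study.

## Appendix A: Proofs of Main Results

The first lemma is the threshold representation of Vytlacil (2002) and Heckman and Pinto (2018).

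**Lemma A.1.** *Let $(A_v)$ be events, any two of which are almost surely nested. On an enlarged space there is a uniform variable $U$ such that $A_v=\{U\le\mathbb P(A_v)\}$ almost surely for each $v$.*

**Proof.** Choose $v_1,v_2,\dots$ so that the numbers $\mathbb P(A_{v_i})$ are dense among all $\mathbb P(A_v)$. Let $W=\sum_i2^{-i}1_{A_{v_i}^c}$. By nesting, each $A_{v_i}$ is almost surely a sublevel set of $W$. The randomized probability integral transform $U$ of $W$ therefore works for each $v_i$. It works for every $v$, because the symmetric difference of $A_v$ and $A_{v_i}$ has probability $|\mathbb P(A_v)-\mathbb P(A_{v_i})|$. ∎

**Lemma A.2.** *The set $\mathcal P^*$ is closed under weak convergence.*

**Proof.** Let $\mathcal E$ consist of the sets $\{j,\dots,J\}$, $j\ge2$, in the ordered case, and of the singletons in the unordered case. Call a pair $u,t\in[0,1]^{\mathcal E}$ *admissible* if there is a $d$ such that $1\{u_E\le t_E\}=1\{d\in E\}$ for all $E\in\mathcal E$. This $d$ is unique. Denote it by $\mathsf d(u,t)$, and put $\mathsf d=1$ for inadmissible pairs.

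We claim that $P\in\mathcal P^*$ if and only if there are independent vectors $(U,Y_1,\dots,Y_J)$ and $(S,Z)$, with $U,S\in[0,1]^{\mathcal E}$, such that:

- each $U_E$ is uniform, and $(U,S)$ is almost surely admissible;
- in the ordered case, two independent copies of $S$ are almost surely comparable coordinatewise;
- $(Y_D,D,Z)\sim P$, where $D=\mathsf d(U,S)$.

For necessity, apply Lemma A.1 to the events $\{D_v\in E\}$ for each $E$, and let $S_E$ be $\mathbb P(D_v\in E)$ evaluated at $v=V$. For sufficiency, let $\mathcal V$ be the Borel set of points $t$ in the support of $S$ for which $(U,t)$ is almost surely admissible. Put $D_t=\mathsf d(U,t)$ and $V=S$. The events $\{D_t\in E\}$ are nested for each $E$. In the ordered case the support of $S$ is totally ordered, because incomparability is an open condition. This gives monotonicity in both cases.

Now let $P_m\in\mathcal P^*$ converge weakly to $P$, and take such representations. Regard the $Y_d$ as taking values in $[-\infty,\infty]$. The distributions of both vectors are tight, so along a subsequence they converge, and so does their product.

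In the limit each $U_E$ is uniform and independent of $S$. Hence $U_E\ne S_E$ for all $E$ almost surely, and at such points admissibility and $\mathsf d$ are locally constant. The first and third properties pass to the limit by the continuous mapping theorem. The second passes to the limit because comparability is a closed condition. Finally, $Y_D$ is almost surely finite, so infinite values of the $Y_d$ can be replaced by $0$. ∎

**Lemma A.3.** *Let $\Gamma\subset[0,1]^2$ be compact and totally ordered coordinatewise. Let $x=(x_0,x_1)$ and $y=(y_0,y_1)$ lie in its convex hull, with $x_0>x_1$ and $y_1>y_0$. Then at least one of the following is at least $1$:*
$$M_1=\frac{x_1}{x_0}+\frac{1-y_1}{1-y_0},\qquad M_1'=\frac{y_0}{y_1}+\frac{1-x_0}{1-x_1},$$
$$M_2=\frac{y_0}{x_0}+\frac{1-y_1}{1-x_1},\qquad M_2'=\frac{x_1}{y_1}+\frac{1-x_0}{1-y_0}.$$

**Proof.** If $y_0\ge x_0$ or $x_1\ge y_1$, then $M_2\ge1$. So assume $x_0>y_0$ and $x_1<y_1$. Move $x$ in direction $(1,-1)$ and $y$ in direction $(-1,1)$ to the boundary of the hull. None of the four quantities increases. We may therefore assume
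$$x=(1-w)x^-+wx^+,\qquad y=(1-w')y^-+w'y^+,$$
with $w,w'\in[0,1]$, and with $x^-\le x^+$ and $y^-\le y^+$ in $\Gamma$.

Exchanging the two points and the two coordinates exchanges $M_i$ with $M_i'$, so we may assume $x^+\le y^+$. Also $y^-\le x^+$, since otherwise $x\le y$.

If $y^-\le x^-$, then $y^-\le x\le y^+$. Hence $y_0\ge w'x_0$ and $1-y_1\ge(1-w')(1-x_1)$, which gives $M_2\ge1$.

Otherwise $x^-\le y^-\le x^+\le y^+$. Put $l=y_0^-$, $u=x_0^+$, and $m=x_1^+$. Then
$$x_0\le l+w(u-l),\quad y_0\ge l+w'(u-l),\quad x_1\ge wm,\quad1-y_1\ge(1-w')(1-m).$$
It follows that $l\le y_0<x_0\le u$, that $w>0$ and $w'<1$, and that
$$1\le\frac{x_1}{w}+\frac{1-y_1}{1-w'}\le H(l,u):=(u-l)\left\{\frac{x_1}{x_0-l}+\frac{1-y_1}{u-y_0}\right\}.$$
The function $H$ is convex in each argument separately on $[0,y_0]\times[x_0,1]$, so $H\ge1$ at some corner. We have $H(y_0,x_0)=x_1+1-y_1<1$. At the corners $(0,1)$, $(0,x_0)$, and $(y_0,1)$, the inequality $H\ge1$ is equivalent to $M_1\ge1$, $M_2\ge1$, and $M_2'\ge1$, respectively. ∎

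**Proof of Theorem 2.1.** (i) We may assume $a_0>a_1$ and $b_1>b_0$. The events $\{D_v=d\}$ are nested. By Lemma A.1 and (2), for each $A$ with $\lambda(A)>0$ there is a nonincreasing $q_A:[0,1]\to[0,1]$ such that
$$P(Y\in\cdot\,,D=d\mid Z\in A)=E[q_A(U)1\{Y_d\in\cdot\}].\tag{4}$$
Let $f=\mathbb P(Y_d\in B)$ and $f'=\mathbb P(Y_d\in B')$. Then $f\ge a_0$, $f'\ge b_1$, and $f+f'\le1$. Apply Lemma A.3 to $x=(a_0,a_1)/f$ and $y=(b_0,b_1)/f'$, with $\Gamma$ the closure of the range of $(q_{A_0},q_{A_1})$. By symmetry it suffices to treat $M_1$ and $M_2$.

If $M_1\ge1$, then $a_0(b_1-b_0)\le a_1(f'-b_0)\le a_1(1-a_0-b_0)$.

If $M_2\ge1$, put $g=fb_0/a_0$. The condition becomes $b_1-g\le(f'-g)a_1/f$. When $b_0>0$, note that
$$b_1+a_0b_1/b_0\le1\tag{5}$$
implies the second inequality in (3), because $b_1a_1\ge b_0a_1$. If $g\ge b_1$, then $f\ge a_0b_1/b_0$, and (5) holds. If $g<b_1$, then $a_1>0$ and
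$$1\ge f+f'\ge\Phi(f):=f+\frac{fb_0}{a_0}+\Big(b_1-\frac{fb_0}{a_0}\Big)\frac f{a_1}.$$
When $b_0=0$, $\Phi$ is increasing, so $\Phi(a_0)\le1$. When $b_0>0$, $\Phi$ is concave and $a_0\le f<a_0b_1/b_0$, so $\Phi\le1$ at one of these two endpoints. Now $\Phi(a_0)\le1$ is the first inequality in (3), and $\Phi(a_0b_1/b_0)\le1$ is (5).

(ii) If $(a_0,b_0)$ and $(a_1,b_1)$ are ordered coordinatewise, then $P$ is valid: the smaller vector describes the always-takers and the difference describes the compliers. Otherwise label the values so that $a_0>a_1$ and $b_1>b_0$. By symmetry assume the first inequality in (3), so that $t=a_1/a_0\in(0,1)$.

Form three groups with probabilities $b_0$, $a_0$, and $(b_1-b_0)/t$, and with $Y_2$ in $B'$, $B$, and $B'$, respectively. These probabilities sum to at most one. Everyone else is a never-taker. Let $V=j$ treat exactly the first $j$ groups. On $A_0$ put $V=2$. On $A_1$ put $V=3$ with probability $t$ and $V=1$ otherwise. This gives $P$. ∎

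**Proof of Theorem 3.1.** (i) We have $E\,\mathrm d(\hat P_n,P)^2\le1/(4n)$, and changing one observation changes $\mathrm d(\hat P_n,P)$ by at most $1/n$. The bounded differences inequality gives
$$\mathbb P\big(\mathrm d(\hat P_n,P)\ge(4n)^{-1/2}+t\big)\le e^{-2nt^2}.$$
Size control follows with $t^2=\log(1/\alpha)/(2n)$. If $P\notin\mathcal P^*$, then $\delta>0$ by Lemma A.2. Acceptance implies $\mathrm d(\hat P_n,P)\ge\delta-c_\alpha/\sqrt n\ge(4n)^{-1/2}+\delta/2$, which gives the power bound.

(ii) Write $\pi(\cdot\mid z)$ as the distribution of $v(z,\xi)$, with $v$ measurable and $\xi$ uniform. Partition $\mathbb R^k$ into $N$ cells of $\lambda$-measure $1/N$, and let $j(z)$ be the cell containing $z$. Draw independent uniform $\xi_1,\dots,\xi_N$. For each realization, the distribution with marginal $\lambda$ and conditional distributions $Q_{v(z,\xi_{j(z)})}$ is valid.

Average the distribution of the sample over $\xi_1,\dots,\xi_N$. Given $Z_1,\dots,Z_n$ in distinct cells, the pairs $(Y_i,D_i)$ are then independent with distributions $P_{Z_i}$. Two instrument values share a cell with probability at most $n^2/N$. Hence $E_P\varphi$ exceeds an average of null rejection probabilities by at most $n^2/N$. Let $N\to\infty$. ∎

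**Proof of Theorem 3.2.** (i) Put
$$\theta=\frac{c^2}{8J},\qquad g=\frac c{2J},\qquad m=\frac{1-c}{1-\theta}\le1,\qquad\kappa=\frac2{\theta g}=\frac{32J^2}{c^3}.$$
We construct a selection model indexed by the original values $z$ together with new values $\tau\in[0,2J]$. The population has three groups.

The *first group* has probability $m$. At $z$ it follows a model for $P'$, and at every $\tau$ it takes treatment $J$. In that model the events $\{D_z=J\}$ are nested. Hence the union $A$ of some increasing sequence of them almost surely contains each of them, and $\mathbb P(Y_J\in\cdot\,,A)\le F_J/(Jc)$. Outside $A$, redraw $Y_J$ from $F_J$, which does not affect $P'$. The distribution $H$ of $(Y_J,J)$ in this group then satisfies $H\le(1/c+J)R\le(2J/c)R$.

The *second group* has probability $g$ and consists of equal blocks $i=1,\dots,2J$, two for each $d$. Each member has a uniform rank $\xi$. In the two blocks for $d$, set $Y_d=F_d^{-1}(\xi)$ and $Y_d=F_d^{-1}(1-\xi)$, respectively. Draw each other potential outcome $Y_{d'}$ independently from $F_{d'}$. The default treatment in these blocks is $d$ if $d<J$, and $1$ if $d=J$. Members take the default at every $z$. At $\tau$, a member of block $i$ takes $J$ if $i-1+\xi\le\tau$, and the default otherwise.

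The *third group* ignores the instrument and is specified below. The model satisfies the chosen monotonicity condition, because passing from any $z$ to any $\tau$, or increasing $\tau$, only moves individuals into treatment $J$.

Given $Z=z$, let $V=z$ with probability $1-\theta$. Otherwise let $V$ be a random $\tau$ such that, for almost every $u\in(0,1)$,
$$\mathbb P(\tau\ge i-1+u)=1-\frac{i-1/2}{2J}+r_i(u).\tag{6}$$
Such a $\tau$ exists whenever each $r_i$ is nonincreasing and $|r_i|\le1/(4J)$.

Let $G$ be the resulting distribution of $(Y,D)$ in the second group when all $r_i=0$. It does not depend on $z$, and $G\le JR$. Therefore $S=cR-m\theta H-gG$ is a nonnegative measure of mass $1-m-g$. Let the third group contribute $S$. With all $r_i=0$, the conditional distribution of the data is then
$$m(1-\theta)P'_z+m\theta H+gG+S=P_z.$$

Now put
$$\phi_d=-\kappa\Delta_z(\cdot,d)\ \ (d<J),\qquad\phi_J=\kappa\Big\{\Delta_z(\cdot,J)-\int\Delta_z(\cdot,J)\,\mathrm dF_J\Big\}.$$
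Then $\|\phi_d\|_{BV}\le1/(4J)$. Let $\phi_d^\uparrow(y)$ be the positive variation of $\phi_d$ on $(-\infty,y]$, and let $\phi_d^\downarrow=\phi_d-\phi_d^\uparrow$. Both are bounded by $1/(4J)$, and they are jointly measurable in $(z,y)$ by right continuity. In the two blocks for $d$, use $r_i(u)=\phi_d^\downarrow(F_d^{-1}(u))$ and $r_i(u)=\phi_d^\uparrow(F_d^{-1}(1-u))$, respectively. These functions are nonincreasing, so (6) applies.

For $d<J$, this choice changes the measure of $Y$ on $\{D=d\}$ by
$$-\frac{\theta g}{2J}\,\phi_d\,\mathrm dF_d=J^{-1}\Delta_z(\cdot,d)\,\mathrm dF_d.$$
The blocks for $J$ do not change the measure on $\{D=1\}$, because $\int\phi_J\,\mathrm dF_J=0$. On $\{D=J\}$ the change is
$$\frac{\theta g}{2J}\Big(\phi_J+\sum_{d<J}\int\phi_d\,\mathrm dF_d\Big)\mathrm dF_J=J^{-1}\Delta_z(\cdot,J)\,\mathrm dF_J,$$
where we used $\int\Delta_z\,\mathrm dR=0$. We have thus represented $P^\Delta$ as in (2).

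(ii) In (4) with $d=J$, replace $q_A$ by its right endpoint value on each of $N$ equal subintervals of $[0,1]$. The $L^1$ error is at most $1/N$. Thus, for any proxy valid distribution, all the measures in (4) lie within variation norm $1/N$ of one linear space of dimension at most $N$.

Let $m=4N$ and $\phi_j(y)=\sin(2\pi my)1\{j-1\le my<j\}$ for $j=1,\dots,m$. Partition $\mathbb R^k$ into sets $A_\sigma$ of positive measure, indexed by $\sigma\in\{-1,1\}^m$. For $z\in A_\sigma$, let $\Delta_z(\cdot,J)=a\sum_j\sigma_j\phi_j$ with $a=33J/m$, and let the other components be zero. The $C^s$ norm is $O(m^{s-1})$, which tends to zero.

Suppose $P^\Delta\in\mathcal P^*$. Since also $P\in\mathcal P^*$, all measures $(a/J)\sum_j\sigma_j\phi_j(y)\,\mathrm dy$ lie within $2/N$ of a space of dimension at most $2N$. Consider the polytope of $w\in[-1,1]^m$ for which $\sum_jw_j\phi_j$ integrates to zero against that space. An extreme point has at least $m/2$ coordinates equal to $\pm1$. Choose $\sigma$ with $\sigma_jw_j=|w_j|$ and integrate $\sum_jw_j\phi_j$. This gives $a/(4J)\le2/N=8/m$, a contradiction. ∎

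**Proof of Theorem 3.3.** Take $Q_0,Q_{1/2},Q_1$ from Example 2.1. Let $\mathcal X$ be the set of measurable maps from $[0,1]$ to mixing weights on these three distributions, with the weak-star topology of $L^\infty$. It is compact and metrizable, and each element defines a distribution $P$ by (2). For fixed $n$, $E_P\varphi_n$ is continuous on $\mathcal X$, because products of functions of single coordinates span a dense subspace of $L^1([0,1]^n)$.

Maps that put weight one on a single distribution at each $z$ are dense in $\mathcal X$, and they give valid $P$. Maps that give invalid $P$ are also dense: change any map on two short intervals to the two conditional distributions of Example 2.1 with $\theta=1/2$.

Suppose the tests exist, and fix $a\in(\alpha,1)$. The closed sets
$$\{E_P\varphi_n\le a\text{ for all }n\ge N\},\qquad\{E_P\varphi_n\ge a\text{ for all }n\ge N\},\qquad N\ge1,$$
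cover $\mathcal X$. Those of the first kind contain no invalid distribution, and those of the second kind contain no valid one. All have empty interior, contradicting Baire's theorem. ∎

**Lemma A.4.** *Under Assumption 4.1 there are $c_0,h_0,C>0$ with the following property. For $0<h\le h_0$ and $0\le\varepsilon\le c_0h$, there are an ordered selection model with distributions $\tilde Q_v$ and $E[D_v]=v$, and a function*
$$V(z,\xi)=p_0(z)+h\xi+(\varepsilon+h^4)\,\Lambda\big(z,p_0(z)/h,\xi\big),\qquad|\xi|\le1/2,$$
*such that $\Lambda$ and its derivatives of orders one and two are bounded by $C$, and*
$$\int_{-1/2}^{1/2}\tilde Q_{V(z,\xi)}\,\mathrm d\xi=P_z^\varepsilon,\qquad|\tilde Q_{V(z,\xi)}-P_z^\varepsilon|\le Ch.\tag{7}$$

**Proof.** Fix a compact interval $I$ in the domain of $Q$ that contains the range of $p_0$ in its interior. Let $(e_j)$ be an orthonormal basis of $T_0$, and define
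$$\gamma(u)=\sum_j\sin(2\pi ju)\,e_j,\qquad Q_v^h=Q_v-\frac{h^2}{24}\ddot Q_v,\qquad\tilde Q_v=Q_v^h+\kappa h\,\gamma(v/h).$$
Fix $\kappa>0$ small. For small $h$ and $v\in I$, $\tilde Q_v$ is a strictly positive distribution with mean treatment $v$, and its derivative lies in $K$.

Write this derivative as $\sum\nu_{ww'}(v)(\delta_{w'}-\delta_w)$, a combination of the generators of $K$ with bounded measurable $\nu_{ww'}\ge0$. Run a Markov jump process in $v$ with rates $\nu_{ww'}(v)/\tilde Q_v(w)$, started from $\tilde Q$ at the left end of $I$. By the forward equation its marginals are $\tilde Q_v$. Each jump raises the treatment. Let $D_v$ be the treatment at time $v$, and let $Y_d$ be the outcome held while the treatment is $d$, chosen arbitrarily if $d$ is never visited. This is the required selection model. The same construction applied to $Q$ shows that $P^0$ is valid.

For small $\theta\in T_0$ put $\eta=\xi+\langle\theta,\gamma'(u+\xi)\rangle$, and define
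$$F(\theta;t,u,h)=\int_{-1/2}^{1/2}\left\{\frac{Q^h_{t+h\eta}-Q_t}{h}+\kappa\gamma(u+\eta)\right\}\mathrm d\xi.$$
Since $\int\eta\,\mathrm d\xi=0$, $F$ takes values in $T_0$. It is periodic in $u$ and extends smoothly to $h=0$, where it equals
$$\kappa\int_0^1\gamma\big(v+\langle\theta,\gamma'(v)\rangle\big)\,\mathrm dv.$$
This map vanishes at $\theta=0$, and its derivative there is the invertible matrix $\kappa\int_0^1\gamma'\gamma'^\top$. By the implicit function theorem and compactness, the equation $F=x$ has a locally unique smooth solution $\theta=\Theta(x;t,u,h)$ for all small $|x|$ and $|h|$, all $t$ in the range of $p_0$, and all $u$.

A Taylor expansion gives $F(0;t,u,h)=h^3\beta(t,h)$ with $\beta$ smooth. Hence $\Theta$ vanishes at $x=h^3\beta$, and so $\Theta=M(x,t,u,h)(x-h^3\beta)$ for a smooth matrix function $M$ that is periodic in $u$.

Set $t=p_0(z)$, $u=t/h$, $x=\varepsilon\Delta_z/h$, and $V=t+h\eta$. Then $\int\tilde Q_V\,\mathrm d\xi=Q_t+hF=P_z^\varepsilon$. The identity $h\theta=M(\varepsilon\Delta_z-h^4\beta)$ gives the stated form of $V$. The bound in (7) follows from $|V-t|\le Ch$. ∎

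**Proof of Theorem 4.1.** Apply Lemma A.4 with $h=\varepsilon/c_0$. By (7), $P^\varepsilon$ is proxy valid. The valid distributions built from this representation in the proof of Theorem 3.1(ii) are all within $Ch$ of $P^\varepsilon$, uniformly in $z$. ∎

**Proof of Theorem 4.2(i).** If $\varepsilon_n=o(n^{-1/2})$, then $n\chi^2(P^{\varepsilon_n},P^0)\to0$, and the claim follows because $P^0\in\mathcal P_0(s,L)$. It remains to treat $\varepsilon=\varepsilon_n=o(\rho_n^{s\vee1})$. Put $b=\rho_n^{1/s}$ and $h=\omega_n\rho_n$, where $\omega_n\to0$ slowly enough that $\varepsilon=o(h^{s\vee1})$.

*First,* we construct a smooth random field with uniform marginals. Let $\phi$ be smooth, equal to one on $[0,1]^k$, and supported in $(-1/2,3/2)^k$. Let $(\zeta_j)_{j\in\mathbb Z^k}$ be i.i.d. with a smooth, compactly supported density. Put $S(x)=\sum_j\zeta_j\phi(x-j)$, and let $G(\cdot,x)$ be the distribution function of $S(x)$. Near any $x$, some $\phi(x-j)$ is at least $1/2$. Conditioning on the other $\zeta_i$ shows that $G$ is jointly smooth, and it is periodic in $x$. Define
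$$\xi(z)=G\big(S(z/b),z/b\big)-1/2.$$
Each $\xi(z)$ is uniform on $[-1/2,1/2]$. Its derivatives of order $i\le2$ are bounded by $Cb^{-i}$, with $C$ nonrandom. The restrictions of $\xi$ to the cells $b(j+[0,1]^k)$, with $j$ in one residue class modulo $3$, are independent.

*Second,* let $P^\zeta$ be the valid distribution with $P_z^\zeta=\tilde Q_{V(z,\xi(z))}$. Its first stage is $p^\zeta(z)=V(z,\xi(z))$. A function whose derivatives of order $i\le2$ are bounded by $A\ell^{-i}$, with $\ell\le1$, has $C^s$ norm at most $CA\ell^{-s}$. Hence
$$\|p^\zeta-p_0\|_{C^s}\le Chb^{-s}+C(\varepsilon+h^4)(h^{-s}+b^{-s})\to0.$$
For large $n$, every $P^\zeta$ therefore belongs to $\mathcal P_0(s,L)$.

*Third,* we bound the chi-square divergence of the mixture $E_\zeta[(P^\zeta)^{\otimes n}]$ from $(P^\varepsilon)^{\otimes n}$, by the method of Ingster and Suslina (2003). With $\zeta'$ an independent copy of $\zeta$, one plus this divergence equals $E(1+X)^n\le Ee^{nX}$, where
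$$X=\int\sum_w\frac{(P_z^\zeta-P_z^\varepsilon)(w)\,(P_z^{\zeta'}-P_z^\varepsilon)(w)}{P_z^\varepsilon(w)}\,\mathrm dz\ \ge-1.$$
By (7), the contribution to $X$ of each of the $O(b^{-k})$ cells has mean zero and is bounded by $Ch^2b^k$. Apply Hölder's inequality across the $3^k$ residue classes and Hoeffding's lemma within each. This gives
$$Ee^{nX}\le\exp(Cn^2h^4b^k)=\exp(C\omega_n^4)\to1.$$
The total variation distance between the null mixture and $(P^\varepsilon)^{\otimes n}$ thus tends to zero. ∎

For the upper bound, write $x=(x_1,x')\in[0,1]^k$. Let $\psi(x)=\psi_1(x_1)(x_2-1/2)$, where $\psi_1\ge0$ is smooth, nonzero, and supported in $(1/4,3/4)$.

**Lemma A.5.** *Let $0<s\le2$ and $L'>0$. There are $C,\eta>0$ with the following property. Suppose $\|p\|_{C^s}\le L'$ and that $e(x)=p(x)-x_1$ satisfies $\|e\|_{L^2}\le\eta$. Then there is a function $g$ on $[0,1]$ with $\int g=0$ such that*
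$$\left|\int\{\psi(x)-g(x_1)\}F(p(x))\,\mathrm dx\right|\le C\|e\|_{L^2}^{s\vee1}$$
*for every $1$-Lipschitz $F$. If $s\le1$, then $g=0$. If $s>1$, then $\|g\|_{C^{s-1}}\le C$.*

**Proof.** For $s\le1$, the claim follows from $\int\psi(x)F(x_1)\,\mathrm dx=0$.

Let $s>1$. By the Arzelà–Ascoli theorem, for small $\eta$ both $|e|$ and $|\nabla e|$ are at most $0.01$. For $t\in[0.1,0.9]$, the equation $p(x_1,x')=t$ then has a unique solution $x_1=\phi(t,x')$. The functions $\phi(\cdot,x')$ and their average $\bar\phi(t)=\int\phi(t,x')\,\mathrm dx'$ have $C^s$ norm at most $C$ and derivative at least $1/2$.

Let $G(t)=\int\psi(x)1\{p(x)\le t\}\,\mathrm dx$. It vanishes outside $[0.24,0.76]$. On $[0.1,0.9]$ it equals $\int\int_0^{\phi(t,x')}\psi\,\mathrm dx_1\mathrm dx'$, so $\|G\|_{C^s}\le C$. Define $H=G\circ\bar\phi^{-1}$, extended by zero, and $g=H'$. Then $H$ is supported in $[0.23,0.77]$, $\|H\|_{C^s}\le C$, and $\int g=0$.

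Let $G_g(t)=\int g(x_1)1\{p(x)\le t\}\,\mathrm dx$. It vanishes outside $[0.1,0.9]$, and on that interval it equals $\int H(\phi(t,x'))\,\mathrm dx'$. Expand $H$ around $\bar\phi(t)$. The constant term is $G(t)$ and the linear term integrates to zero. Hence
$$|G_g(t)-G(t)|\le C\int|\phi(t,x')-\bar\phi(t)|^s\,\mathrm dx'\le C\int|\phi(t,x')-t|^s\,\mathrm dx'.$$
Since $t-\phi(t,x')=e(\phi(t,x'),x')$, a change of variables gives $\int|G_g-G|\le C\int|e|^s\le C\|e\|_{L^2}^s$. The integral in the lemma equals $\int F'(t)\{G_g(t)-G(t)\}\,\mathrm dt$. ∎

**Proof of Theorem 4.2(ii).** *First,* we choose coordinates. By Assumption 4.1(iii), $p_0(z)$ and $\Delta_z(w_0)$ are the first two coordinates of a smooth local chart. Restrict the chart to a small cube, rescale the cube to $[0,1]^k$, and let $X$ be the transformed instrument.

Discard observations outside the cube, and retain the others with probability inversely proportional to the density of $X$. The retained $X_i$ are uniform. With probability tending to one, their number is at least a fixed fraction of $n$. We use that many, and do not reject if there are fewer. This affects only constants, so we continue to write $n$.

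Let $I=1\{(Y,D)=w_0\}$, and let $\tilde D$ be $D$ under the affine map that takes $p_0$ to $x_1$. Under $P^\varepsilon$,
$$E[\tilde D\mid X=x]=x_1,\qquad E[I\mid X=x]=q(x_1)+\varepsilon(c_1+c_2x_2),$$
where $c_2>0$ and $q$ is smooth. Extend $q$ to $\mathbb R$ with bounded derivatives. Under the null, by (1),
$$E[\tilde D\mid X=x]=p(x),\qquad E[I\mid X=x]=f(p(x)),$$
where $\|p\|_{C^s}\le L'$ and $f$ is $C$-Lipschitz, with $L'$ and $C$ fixed. Put $e=p-x_1$ and
$$W=I-q(X_1)-q'(X_1)(\tilde D-X_1),\qquad r(x)=E[W\mid X=x].$$
Under $P^\varepsilon$, $r=\varepsilon(c_1+c_2x_2)$. Under the null, $r=(f-q)(p)+O(e^2)$.

*Second,* we describe a check. Let $B$ be a bounded variable with regression function $\mu$ on $X$. Let $\Pi$ be an orthogonal projection of rank $m$ in $L^2([0,1]^k)$, with kernel $\Pi(\cdot,\cdot)$. The statistic
$$\hat U=\frac1{n(n-1)}\sum_{i\ne j}B_iB_j\Pi(X_i,X_j)$$
has mean $\|\Pi\mu\|_{L^2}^2$ and variance at most $C(\|\Pi\mu\|_{L^2}^2/n+m/n^2)$. For $A\ge1$, say that the check $(B,\Pi,A)$ *passes* if $\hat U\le A\sqrt m/n$. By Chebyshev's inequality:

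- if $\Pi\mu=0$, it fails with probability at most $C/A^2$;
- if $\|\Pi\mu\|_{L^2}^2\ge2A\sqrt m/n$, it passes with probability at most $C/A$.

*Third,* we define the test. Let $\Pi$ project onto piecewise affine functions on a grid of $\lceil\rho_n^{-1/s}\rceil^k$ equal cubes. Let $\Pi_l$ project onto the $2^l$ Haar wavelets of level $l\ge0$ in the variable $x_1$. Reject if all of the following hold:

(a) The check $(\tilde D-X_1,\Pi,A)$ passes.

(b) If $s>1$, the checks $(W,\Pi_l,A(1+l)^2)$ pass for all $l$ with $2^l\le1/\rho_n$.

(c) $n^{-1}\sum_i\psi(X_i)W_i>A'\varepsilon_n^*$.

*Fourth,* we verify the size. Take $A$ so large that $C/A\le\alpha$, and fix a null distribution. If the mean of one of the statistics in (a) or (b) is at least twice its threshold, the rejection probability is at most $\alpha$. Assume otherwise. In the rest of this step, constants may depend on $A$.

From (a), $\|\Pi e\|_{L^2}^2\le C\rho_n^{-k/(2s)}/n=C\rho_n^2$. Hölder smoothness gives $\|e-\Pi e\|_{L^2}\le C\rho_n$. Thus $\|e\|_{L^2}\le C\rho_n$. For large $n$, Lemma A.5 applied to $f-q$ yields
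$$\Big|\int\psi r\Big|\le\Big|\int g(x_1)r(x)\,\mathrm dx\Big|+C\rho_n^{s\vee1}.\tag{8}$$

The first term on the right vanishes if $s\le1$. If $s>1$, then $g$ has mean zero and $\|\Pi_lg\|_{L^2}\le C2^{-l(s-1)}$. Also $r$ is $C$-Lipschitz, so $\|\Pi_lr\|_{L^2}\le C2^{-l}$ for all $l$. For $2^l\le1/\rho_n$, (b) gives $\|\Pi_lr\|_{L^2}\le C(1+l)2^{l/4}n^{-1/2}$. Therefore
$$\Big|\int gr\Big|\le Cn^{-1/2}\sum_{2^l\le1/\rho_n}(1+l)2^{l(5/4-s)}+C\rho_n^s.$$
If $s>5/4$, the sum is bounded. If $s\le5/4$, the first term is at most $Cn^{-1/2}(\log n)^2\rho_n^{s-5/4}$. This is $o(\rho_n^s)$, because $s<k$ implies that $n^{-1/2}\rho_n^{-5/4}$ is a negative power of $n$.

In all cases (8) gives $|E[\psi(X)W]|\le C\varepsilon_n^*$. By Chebyshev's inequality, (c) then has probability at most $\alpha$ if $A'$ is large enough. For all large $n$, the test thus has level $\alpha$ on $\mathcal P_0(s,L)$.

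*Last,* under $P^{\varepsilon_n}$ we have $e=0$ and $\Pi_lr=0$ for every $l$. Hence (a) and (b) hold with probability at least $1-C/A^2$. Also $E[\psi(X)W]$ is a fixed positive multiple of $\varepsilon_n$, so (c) holds with probability tending to one. Since $A$ can be arbitrarily large, the power envelope tends to one. ∎

## References

Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association*, 90:431–442.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524.

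Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81:2535–2559.

Carr, T. and Kitagawa, T. (2023). Testing instrument validity with covariates. arXiv:2112.08092.

Coulibaly, M., Hsu, Y.-C., Mourifié, I., and Wan, Y. (2024). A sharp test for the judge leniency design. arXiv:2405.06156.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117.

Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*, 108:989–995.

Heckman, J. J. and Pinto, R. (2018). Unordered monotonicity. *Econometrica*, 86:1–35.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*, 73:669–738.

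Hernán, M. A. and Robins, J. M. (2006). Instruments for causal inference: An epidemiologist's dream? *Epidemiology*, 17:360–372.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kédagni, D. and Mourifié, I. (2020). Generalized instrumental inequalities: Testing the instrumental variable independence assumption. *Biometrika*, 107:661–675.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83:2043–2063.

Mourifié, I. and Wan, Y. (2017). Testing local average treatment effect assumptions. *Review of Economics and Statistics*, 99:305–313.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 435–443.

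Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48:1514–1538.

Sun, Z. (2023). Instrument validity for heterogeneous causal effects. *Journal of Econometrics*, 237:105523. arXiv:2009.01995.

Trybuła, S. (1965). On the paradox of $n$ random variables. *Zastosowania Matematyki*, 8:143–156.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70:331–341.
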